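# Optimal one-step basins of attraction for auto-associative memory with two-stage neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage update multiplies by the correlation matrix twice, with a nonlinear modification in between. We determine how well one such update can recall a given random pattern, without error, from a cue whose errors are independent of the stored patterns. Let $n$ neurons store $\rho n/\sqrt{2\log n}$ patterns, with $0<\rho<1$ fixed. For piecewise linear modifications, Yanai and Amari derived a radius of attraction of order at most $(\log n)^{-1/4}$. We prove that the best radius over all modification functions of their model is asymptotic to $\{(1-\rho^2)/\rho\}^{1/3}(2\log n)^{-1/6}$. A neuron that divides its output by the magnitude of its internal field has the constant radius $(1-\sqrt\rho)/2$, which is optimal among sign-symmetric local rules. One shared gain raises the radius to $(1-\rho)/2$, which is optimal among all modifications. For loads of up to $n$ patterns, no modification exceeds the capacity $n/\sqrt{2\log n}$.

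## 1 Introduction

McEliece et al. (1987) [7] showed that a correlation-type memory of $n$ threshold neurons has absolute capacity $n/(2\log n)$. At a fraction $\rho$ of this load, one update corrects a fraction $(1-\sqrt\rho)/2$ of random errors. Komlós & Paturi (1988) [6] proved that repeated updates also correct arbitrary errors.

Morita (1993) [9] found that non-monotonic neurons extract more from the same matrix. For analog dynamics run over many steps, capacities near $0.4n$ and $0.36n$ were estimated by Yoshizawa et al. (1993) [12] and Kabashima & Mimura (2025) [4]. Linear capacity is also obtained by changing the learning rule [5]. Meilijson & Ruppin (1994) [8] optimized the second signal of a history-dependent net with two iterations, taking the fraction of correct neurons as their criterion, and found a non-monotonic "slanted sigmoid".

The closest work is that of Yanai & Amari (1996) [11], who studied error-free recall by the single update $x'=\mathrm{sgn}\,W\{x+f(Wx)\}$. Treating the crosstalk as Gaussian, they obtained the capacity $n/\sqrt{2\log n}$ for $f(u)=-au+(2a-1)\,\mathrm{sgn}(u)$. At a fixed fraction of this capacity, their radius of attraction has order $(\log n)^{-1/2}$ for $a\ne1$ and $(\log n)^{-1/4}$ for $a=1$. They asked for the optimal shape of $f$.

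The present paper answers that question. Their capacity cannot be raised by any choice of $f$, but their radius is not of optimal order, and we find the optimum with its constant. We then show that the basin need not shrink at all: a constant radius is attainable with the same matrix, the same two multiplications and the same load. Each radius comes with a matching upper bound. The upper bounds assume no regularity of the modification, and no Gaussian hypothesis is used.

## 2 Definition of the Model

### 2.1 Two-Stage Rules

The patterns $\xi_1,\dots,\xi_m$ are independent and uniform on $\{-1,1\}^n$. Put
$$W=\frac1n\sum_{\mu=1}^m\xi_\mu\xi_\mu^T-rI,\qquad r=\frac mn,\qquad m_c=\frac n{\sqrt{2\log n}}.$$
A *two-stage rule* updates $x\in\{-1,1\}^n$ by
$$u=Wx,\qquad y=\Phi(x,u),\qquad x'=\mathrm{sgn}(Wy),$$
with $\mathrm{sgn}(0)=-1$. The map $\Phi$ may depend on $n$ and $m$, but not on the patterns or on the distance of the cue. We consider three nested classes.

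- **Additive rules:** $y_i=x_i+f(u_i)$, where $f$ is any odd function. This is the model of [11].
- **Local rules:** $y_i=x_ih(x_iu_i)$, where $h$ is any function. These are all the rules $y_i=g(x_i,u_i)$ with $g(-x,-u)=-g(x,u)$. Additive rules have $h=1+f$.
- **Global rules:** $\Phi$ is any map into $\mathbb R^n$.

### 2.2 The Radius of the Basin of Attraction

A *cue at distance* $d$ is obtained by reversing $dn$ components of $\xi_1$, chosen uniformly and independently of the patterns. Its overlap with $\xi_1$ is $l=1-2d$. Let $P_n(d)$ be the probability that $x'=\xi_1$.

A rule *has radius* $D=D_n$ if $\min_{d\le D}P_n(d)\to1$. A class has *optimal radius* $D^*$ if, for every fixed $0<\kappa<1$, some rule in it has radius $\kappa D^*$, while for fixed $\kappa>1$ none does.

This radius for random errors is the one calculated in [7] and [11]. The definition in [11] is worded in terms of all states in a ball, but Section 6 shows that the formulas there cannot be read in that sense.

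### 2.3 Normal Form and Notation

Condition on $\xi_1$ and the cue $x$, and multiply the $i$th coordinate of every vector by $x_i$. The cue becomes $\mathbf 1=(1,\dots,1)^T$, and the target becomes a fixed sign vector $\eta$ with mean $l$. The other $M=m-1$ patterns form an $n\times M$ matrix $S$ of independent signs, with rows $s_i$, columns $s^\mu$ and column sums $c=S^T\mathbf 1$. Then
$$W=\frac{\eta\eta^T+SS^T}n-rI,\qquad u=l\eta+N,\qquad N=\frac{Sc}n-r\mathbf 1 .$$
Each $nN_j+1$ is a sum of $M(n-1)$ independent signs. For a local rule $y_i=h(u_i)$, and for every rule $y$ is a function of $N$. Unless $\xi_1=-\mathbf 1$, which has probability $2^{-n}$, recall implies the event
$$\mathcal R=\{y\ne0,\ \eta_i(Wy)_i\ge0\text{ for all }i\}.$$
Strict inequalities are sufficient for recall.

The Euclidean product and norm are $p\cdot q$ and $|p|$. On $\mathbb R^n$ we also use
$$\langle p,q\rangle=\frac{p\cdot q}n,\qquad \|p\|^2=\langle p,p\rangle,\qquad \bar p=\langle p,\mathbf 1\rangle,\qquad \mathrm{sd}(p)=\|p-\bar p\mathbf 1\|.$$
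"With high probability" (w.h.p.) means with probability $1-o(1)$. A probability is *overwhelming* if it is $1-O(n^{-k})$ for every $k$. A function is *smooth* if it and its first three derivatives are bounded by $n^{o(1)}$. Constants $C$ may change from line to line, and all estimates are uniform in $\eta$.

## 3 One-Step Recall: Main Results

**Fundamental Lemma** *Assume $(C\sqrt{\log n})^{-1}\le r\le1$.*

*(a) Let $y_i=h(u_i)$ with $h$ smooth. Put $U=l\eta_0+\sqrt rZ$, where $\eta_0$ is a random sign with mean $l$ and $Z$ is an independent standard normal variable. Define*
$$L=E[\eta_0h(U)],\qquad \gamma=Eh'(U),\qquad \sigma^2=r\{\mathrm{Var}\,h(U)+(Eh(U)+\gamma)^2\}.$$
*Then w.h.p.*
$$\max_i|(Wy)_i-L\eta_i|\le(1+o(1))\,\sigma\sqrt{2\log n}+Cr\sup|h'|+o(1).\tag1$$

*(b) There is a sequence $\epsilon_n\to0$ with the following property. For every function $y$ of $N$, outside an event of probability at most $\epsilon_n$, the event $\mathcal R$ implies*
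$$\sqrt{2r\log n}\;\mathrm{sd}(y)\le\langle\eta,y\rangle+(C\sqrt r+\epsilon_n)\|y\|,\tag2$$
$$|\bar y+\langle N,y\rangle/r|\le\epsilon_n\|y\|.\tag3$$

For $h=1+f$, the quantities $L$ and $\sigma$ are those found in [11]. Part (a) controls all $n$ neurons at once. Part (b) gives two conflicting requirements on any successful rule. By (3), $y$ must have a definite negative slope against the first-stage noise $N$. By (2), it can fluctuate only a little.

**Main Theorem** *Fix $0<\rho<1$ and let $m=\lfloor\rho m_c\rfloor$. The optimal radii of additive, local and global rules are, respectively,*
$$D_{\rm add}=\left(\frac{1-\rho^2}{\rho}\right)^{1/3}\left(\frac1{2\log n}\right)^{1/6},\qquad D_{\rm loc}=\frac{1-\sqrt\rho}2,\qquad D_{\rm glob}=\frac{1-\rho}2 .$$
*If instead $(1+\epsilon)m_c\le m\le n$ for a fixed $\epsilon>0$, then every two-stage rule has $\max_dP_n(d)\to0$. In particular, w.h.p. $\xi_1$ is then not a fixed point.*

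For $\kappa<1$, the radii $\kappa D_{\rm add}$, $\kappa D_{\rm loc}$ and $\kappa D_{\rm glob}$ are attained by the following three rules:
$$f(t)=-(t-l_0)+\tfrac12(t-l_0)^2\quad(\tfrac12\le t\le2),\qquad l_0=1-\tfrac32\kappa D_{\rm add};\tag4$$
$$h(t)=1/|t|\quad(|t|\ge\rho/2),\qquad\text{that is, } y_i=x_i/|u_i|;\tag5$$
$$y_i=x_i-u_i+\lambda\psi(u_i),\qquad\lambda=\frac1n\sum_j|u_j|,\qquad\psi(t)=\mathrm{sgn}(t)\quad(|t|\ge\rho/2).\tag6$$
Extend $f$ and $\psi$ to odd functions, and $h$ to a positive even function. Any extensions will do if they and their first three derivatives are bounded independently of $n$. Rule (6) is a smoothed form of the rule $a=1$ of [11], with an adaptive height $\lambda$.

Thus the divisive neuron (5) has the radius formula of the conventional model [7] while storing $\sqrt{2\log n}$ times as many patterns. Under iteration it also corrects arbitrary errors.

**Corollary** *Fix $0<\rho<1$, let $m=\lfloor\rho m_c\rfloor$, and iterate rule (5). There are constants $d_0,C_0>0$ such that:*

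*(i) w.h.p. every state within distance $d_0$ of $\xi_1$ reaches $\xi_1$ in $O(\log n)$ updates and stays there;*

*(ii) a random cue with overlap $l\ge C_0\sqrt r$ does so w.h.p.*

## 4 Proof of the Fundamental Lemma

### 4.1 Method

For Gaussian matrices one can condition on the first field and obtain an explicit residual matrix, as in Bolthausen (2014) [1]. For binary patterns we use instead permutations of the entries of $S$ that leave $N$ unchanged.

A $k\times k'$ matrix of independent signs has operator norm at most $C(\sqrt k+\sqrt{k'}+t)$ with probability at least $1-2e^{-t^2}$ [10, Theorem 4.4.5]. Also, the entries of $S^T\eta/\sqrt n$ are independent and sub-Gaussian, so $|S^T\eta|^2\le CnM$ with overwhelming probability. Together with Hoeffding's inequality, this gives, with overwhelming probability,
$$\|S\|_{\rm op}\le C\sqrt n,\qquad \|W\|_{\rm op}\le C,\qquad \|W\eta-\eta\|\le C\sqrt r,\qquad \max_j|N_j|\le\log n.\tag7$$
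Put $v(p)=S^Tp/n$. Then
$$\langle q,Wy\rangle=\langle q,\eta\rangle\langle\eta,y\rangle+v(q)\cdot v(y)-r\langle q,y\rangle,\qquad v(\mathbf 1)\cdot v(y)=\langle N,y\rangle+r\bar y.\tag8$$

Divide the columns into classes according to the value of $c_\mu$. From each class of even size, split off the first column as a class of its own, so that all classes have odd size. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the vectors that are constant on each class.

**Lemma 1** *Let $q_j=\phi_j(N_j)$, with deterministic functions $\phi_j$ that are smooth uniformly in $j$. Write $[\phi]=n^{-1}\sum_jE\phi_j(\sqrt rZ)$ and $\gamma=[\phi']$. Then w.h.p.*

*(a) $\bar q=[\phi]+O(n^{-1/3})$;*

*(b) $|v(q)|^2=r[(\phi+\gamma)^2]+O(n^{-1/5})$;*

*(c) $|\Pi v(q)-([\phi]+\gamma)v(\mathbf 1)|\le n^{-1/5}$.*

Let $I_\pm=\{j:\eta_j=\pm1\}$. Applying (a) to powers cut off beyond $\log n$, we get w.h.p.
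$$\frac1n\sum_{j\in I_\pm}N_j^k=\frac{|I_\pm|}n\,E(\sqrt rZ)^k+O(n^{-1/3}),\qquad k=1,2,4.\tag9$$

Next fix an integer $b\ge2$. Using $c$, and possibly independent randomness, choose $K$ disjoint *blocks* of $b$ columns each. The columns of a block must have equal sums, and at most $b$ columns with any given sum may be left out. Write row $j$ of block $k$ as $t_j^k(1,\dots,1)+z_j^k$, where the entries of $z_j^k\in\mathbb R^b$ sum to zero. Then
$$\sum_jz_j^k=0,\qquad \tau_j^k:=|z_j^k|^2=b\{1-(t_j^k)^2\}\le b .$$
A *cell* of block $k$ is a level set of $j\mapsto t_j^k$.

Let $\mathcal G$ be the $\sigma$-field generated by $c$, the choice of blocks, the columns left out, all the $t_j^k$, and the multiset of rows of each block. The vector $N$ is $\mathcal G$-measurable. Given $\mathcal G$, the blocks are independent, and the rows of each block are permuted uniformly within its cells.

**Lemma 2** *The following hold on an event in $\mathcal G$ of overwhelming probability, with constants depending on $b$.*

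*(a) $Kb=M+O(\sqrt n\log n)$, and $\sum_k\tau_j^k=K(b-1)+O(\sqrt n\log n)$ for all $j$.*

*(b) Every cell has at least $n/C$ elements. On the zero-sum subspace of $\mathbb R^b$,*
$$\mathrm{Cov}_{\mathcal G}(z_j^k)=\frac{\tau_j^k}{b-1}I+O(n^{-1/2}\log n).$$

*(c) If $p$ is $\mathcal G$-measurable with $\bar p=0$ and $\|p\|\le1$, then $V_k=\sum_jp_jz_j^k$ satisfies*
$$E_{\mathcal G}|V_k|^4\le Cn^2\log^4n,\qquad \sum_k\Big|E_{\mathcal G}|V_k|^2-\sum_j\tau_j^kp_j^2\Big|\le Cn^{3/2}\log^3n .$$

Both lemmas are proved in Appendix A.

### 4.2 Proof of Eq. (1)

Put $a_{ij}=s_i\cdot s_j/n$. Then
$$(Wy)_i=\eta_i\langle\eta,y\rangle-\frac{y_i}n+\sum_{j\ne i}a_{ij}y_j,$$
and $\sum_ja_{ij}^2\le Cr$ by (7). Define $y^{(i)}_j=h(u_j-a_{ij})$ for $j\ne i$, and $y_i^{(i)}=0$. The vector $v(y^{(i)})$ is independent of $s_i$. On the event (7), for all $i$,
$$\Big|\sum_{j\ne i}a_{ij}y_j-s_i\cdot v(y^{(i)})\Big|\le Cr\sup|h'|,\qquad |v(y^{(i)})-v(y)|\le n^{-1/2+o(1)} .$$
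By Hoeffding's inequality and a union bound, w.h.p.
$$|s_i\cdot v(y^{(i)})|\le\sqrt{2\log n+2\log\log n}\;|v(y^{(i)})|\quad\text{for all }i.$$
Lemma 1 gives $\langle\eta,y\rangle=L+o(1)$ and $|v(y)|\le\sigma+O(n^{-1/10})$ w.h.p. This proves (1).

### 4.3 Proof of Eq. (2)

Here and in Section 4.4 we normalize $\|y\|=1$, replacing $y$ by $\mathbf 1$ where it vanishes. Fix $\epsilon\in(0,1)$, and choose $b$ with $(b-2)/(b-1)>(1-\epsilon)^2$. Put $L_0=\langle\eta,y\rangle+C\sqrt r$, where $C$ does not depend on $b$.

If $\mathrm{sd}(y)=0$, then $\mathcal R$ and (7) give $0\le\langle W\eta,y\rangle\le L_0$, which is (2). Otherwise let $p=(y-\bar y\mathbf 1)/\mathrm{sd}(y)$ and $R_i=E_{\mathcal G}[\eta_i(Wy)_i]$. Then
$$\eta_i(Wy)_i=R_i-\sqrt r\,\mathrm{sd}(y)X_i,\qquad X_i=\sum_kX_{ik},\qquad X_{ik}=-\frac{\eta_i}{n\sqrt r}\big(z_i^k\cdot V_k-E_{\mathcal G}[z_i^k\cdot V_k]\big).\tag{10}$$

The bounds (7) hold with overwhelming probability, and $\|W\|_{\rm op}\le n$ always. Hence w.h.p. $\|R\|\le C$ and $\bar R\le L_0$. By Cantelli's inequality, a fraction at least $\epsilon^2/(\epsilon^2+C^2)$ of the indices have $R_i\le L_0+\epsilon$. Discard those with $|p_i|>\log n$. This leaves a $\mathcal G$-measurable set $J$ whose size is of order $n$.

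We now condition on $\mathcal G$, assume the event of Lemma 2, and show that
$$\max_{i\in J}X_i\ge(1-\epsilon)\sqrt{2\log n}\quad\text{with probability }1-o(1).\tag{11}$$

*Variance of differences.* Fix distinct $i,i'\in J$ and one block, and omit the index $k$. Choose $j,j'$ independently and uniformly from the cells of $i,i'$. Then $z_j$, $z_{j'}$ and $V$ are independent, because the multiset of rows in each cell is fixed.

Exchanging rows $i,j$ and then rows $i',j'$ preserves the law of the block. If the four indices are distinct, the new rows at $i,i'$ are $z_j,z_{j'}$, and $V$ changes by $O(|p_i|+|p_{i'}|+|p_j|+|p_{j'}|)$. This change is $O(\log n)$ in $L^2$. A coincidence of indices has probability $O(1/n)$ and is independent of the block; in that case $V$ changes by $O(\sqrt n)$.

Consequently $(\eta_iz_i-\eta_{i'}z_{i'})\cdot V$ can be coupled to $(\eta_iz_j-\eta_{i'}z_{j'})\cdot V$ with $L^2$ error $O(\log n)$. Both variables have $L^2$ norm $O(\sqrt n\log n)$. Conditioning the second on $V$ and using Lemma 2(b), we obtain
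$$\mathrm{Var}\{(\eta_iz_i-\eta_{i'}z_{i'})\cdot V\}\ge\frac{\tau_i+\tau_{i'}}{b-1}E|V|^2-O(\sqrt n\log^3n).$$
Since $\tau_i\tau_j\ge b(\tau_i+\tau_j)-b^2$, Lemma 2(a) gives
$$\sum_k\tau_i^k\tau_j^k\ge(b-2)M-O(\sqrt n\log n)\quad\text{for all }i,j.$$
Summing over blocks and using Lemma 2(c), we find
$$\mathrm{Var}(X_i-X_{i'})\ge2\,\frac{b-2}{b-1}-o(1).\tag{12}$$
Lemma 2(c) also gives $\mathrm{Var}\,X_i\le C$ and $E\max_i|X_{ik}|^3\le n^{-3/2+o(1)}$.

*The maximum.* Let $(G_{ik})_{i\in J}$, for $k=1,\dots,K$, be independent centered Gaussian vectors with the covariances of $(X_{ik})_{i\in J}$. Put $G_i=\sum_kG_{ik}$.

The Sudakov–Fernique inequality [10, Theorem 7.2.11] states that increasing all variances of differences of a centered Gaussian vector does not decrease its expected maximum. By (12) and comparison with independent variables,
$$E\max_JG_i\ge\Big(\sqrt{\tfrac{b-2}{b-1}}-o(1)\Big)\sqrt{2\log n}.$$
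The Gaussian Poincaré inequality gives $\mathrm{Var}\max_JG_i\le C$. Hence w.h.p. $\max_JG_i\ge a+2$, where $a=(1-\epsilon)\sqrt{2\log n}$.

We transfer this to $X$ by Lindeberg's replacement with a smoothed maximum, as in Chatterjee (2005) [2]. The function
$$F(X)=\frac1{\log n}\log\sum_{i\in J}n^{X_i}$$
lies between $\max_JX_i$ and $\max_JX_i+1$. Let $\chi$ be a translate of a fixed smooth step, rising from $0$ at $a+1$ to $1$ at $a+2$. The third derivative of $\chi\circ F$ in a direction $w$ is $O(\log^2n\,\max_i|w_i|^3)$. Replacing one block at a time, we get
$$|E\chi(F(X))-E\chi(F(G))|\le C\log^2n\sum_kE\big[\max_i|X_{ik}|^3+\max_i|G_{ik}|^3\big]\le n^{-1/2+o(1)} .$$
This proves (11).

On $\mathcal R$, Eqs. (10) and (11) give $(1-\epsilon)\sqrt{2r\log n}\,\mathrm{sd}(y)\le L_0+\epsilon$. The quantity $L_0$ is bounded, and all estimates are uniform in $y$. Letting $\epsilon\to0$ slowly proves (2).

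### 4.4 Proof of Eq. (3)

Take $b=2$, and let the blocks be a uniformly random maximal matching of each class. Let $Q$ be the orthogonal projection onto the span of the differences of matched coordinate vectors.

Let $p$ be a function of $N$ with $\|p\|\le1$. Then $|Qv(p)|^2=n^{-2}\sum_k|V_k|^2$, where $V_k$ is formed from $p-\bar p\mathbf 1$. Lemma 2 and the conditional independence of the blocks give
$$E\Big||Qv(p)|^2-\frac r2\,\mathrm{sd}(p)^2\Big|\le n^{-1/2+o(1)} .$$
On a class of size $2k+1$, the projection $Q$ has rank $k$ and annihilates constants. By symmetry, its average over matchings is therefore exactly $(I-\Pi)/2$. Jensen's inequality yields
$$E\big||(I-\Pi)v(p)|^2-r\,\mathrm{sd}(p)^2\big|\le n^{-1/2+o(1)} .$$

Let $q$ be as in Lemma 1. By rescaling and polarization, w.h.p.
$$(I-\Pi)v(q)\cdot v(y)=r(\langle q,y\rangle-\bar q\bar y)+o(1).$$
Combining this with (8) and Lemma 1, and using $|v(y)|\le C$, we get w.h.p.
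$$\langle q,Wy\rangle=\langle q,\eta\rangle\langle\eta,y\rangle+[\phi]\langle N,y\rangle+\gamma\{\langle N,y\rangle+r\bar y\}+o(1).\tag{13}$$

We choose $q$ to be supported on neurons with unusually large noise. Put $A=(\log n)^{1/8}$. Let $\omega\ge0$ be a translate of a fixed smooth bump, supported on $[A,A+1]$ or on $[-A-1,-A]$, and scaled so that $E\omega(\sqrt rZ)=1$. The scale factor is at most $Ce^{(A+1)^2/2r}=n^{o(1)}$, so $\omega$ is smooth.

Take $q_j=\eta_j\omega(\eta_jN_j)$. Then $[\phi]=l$, and $\langle q,\eta\rangle=1+o(1)$ w.h.p. Gaussian integration by parts gives
$$r\gamma=E[\sqrt rZ\,\omega(\sqrt rZ)],$$
which is at least $A$ for the first support and at most $-A$ for the second. On $\mathcal R$ we have $\langle q,Wy\rangle\ge0$, so (13) implies
$$r\gamma\,\{\bar y+\langle N,y\rangle/r\}\ge-C .$$
The two choices of support give $|\bar y+\langle N,y\rangle/r|\le C/A$. The Fundamental Lemma is proved.

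## 5 Proof of the Main Theorem

Except in Section 5.2, we have $r\sqrt{2\log n}\to\rho$, and hence $D_{\rm add}^3\sim r(\rho^{-2}-1)$.

### 5.1 Rules That Attain the Radii

Suppose that $h'$ and $\sigma/r$ are bounded. By (1), recall holds w.h.p. whenever $L-\rho\sigma/r$ stays above a positive constant. Note that $U=\eta_0U'$, where $U'$ is normal with mean $l$ and variance $r$ and is independent of $\eta_0$. For the overlaps considered below, the choice of extensions in (4)–(6) affects expectations only by $O(e^{-1/(Cr)})$.

*The additive rule.* Put $D=\kappa D_{\rm add}$ and let $d\le D$. Then $w=l-l_0=\frac32D-2d$ is $O(r^{1/3})$. We have
$$F:=Ef(U')=-w+\tfrac12w^2+O(r),\qquad \gamma=-1+w+O(r).$$
It follows that $L=l+F=1+o(1)$ and
$$Eh(U)+\gamma=1+lF+\gamma=w(1-l)+\tfrac12lw^2+O(r)=O(r^{2/3}).$$
The quadratic term of $f$ has cancelled the contribution of first order in $w$, which is what limits the piecewise linear rules. Further,
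$$\mathrm{Var}\,h(U)=\mathrm{Var}f(U')+(1-l^2)F^2=r+d(3D-4d)^2+o(r).$$
Since $D^3-d(3D-4d)^2=(D-d)(D-4d)^2\ge0$, we obtain
$$(\rho\sigma/r)^2\le\rho^2+\kappa^3(1-\rho^2)+o(1).$$
For $\kappa<1$ this stays below a constant less than $1$, so the rule has radius $D$.

*The local rule.* For $l\ge\rho$, Taylor expansion gives
$$Eh(U)=\frac1l+O(r),\qquad\gamma=-\frac1l+O(r),\qquad\mathrm{Var}\,h(U)=\frac r{l^4}+o(r),\qquad L=1+O(r).$$
Thus $L-\rho\sigma/r=1-\rho/l^2+o(1)$. This is bounded below by a positive constant for $d\le\kappa D_{\rm loc}$.

*The global rule.* Let $l\ge\rho$. From $0\le|l+t|-(l+t)\le2t^4/l^3$ and (9), we get $\lambda=l+O(r^2)$ w.h.p. Eq. (1) with $h=\psi$ gives $\max_i|(W\psi(u))_i|=O(r^{-1/2})$. Replacing $\lambda$ by $l$ therefore changes every second-stage field by $o(1)$.

It remains to treat $h(t)=1-t+l\psi(t)$, which by (7) may be cut off beyond $|t|=2\log n$. Outside an event of probability $O(e^{-1/(Cr)})$, we have $h(U)=1-\sqrt rZ$ and $h'(U)=-1$. Hence $L=l+o(1)$ and $\sigma=(1+o(1))r$. So $L-\rho\sigma/r=l-\rho+o(1)$, and the rule has radius $\kappa D_{\rm glob}$.

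### 5.2 The Capacity and the Bound for Global Rules

Consider any rule and any $r$ allowed in the Fundamental Lemma. Suppose that (2), (3) and (9) hold, with $\|y\|=1$.

Eq. (2) gives $\mathrm{sd}(y)=o(1)$, so $|\bar y|\to1$. By (3) and (9),
$$(1-o(1))r\le|\langle N,y\rangle|\le(1+o(1))\sqrt r\,\mathrm{sd}(y)+O(n^{-1/3}).$$
Hence $\mathrm{sd}(y)\ge(1-o(1))\sqrt r$. Since $\langle\eta,y\rangle\le|l|+\mathrm{sd}(y)$, Eq. (2) becomes
$$(1-o(1))\,r\sqrt{2\log n}\le|l|+C\sqrt r+o(1).$$
This forces $r\to0$, and then $m/m_c\le|l|+o(1)$.

The probability of recall therefore tends to zero whenever $m/m_c-|l|$ stays above a positive constant. This proves the capacity statement and the optimality of $D_{\rm glob}$.

### 5.3 Comparing Different Overlaps

A local rule must use one function $h$ at all overlaps. Since $h$ is arbitrary, we have to take account of the lattice on which the noise lies.

For odd $n$, all $N_j$ lie in $\Lambda=(2\mathbb Z+1)/n$. For even $n$, all $c_\mu$ are even, so $nN_j\equiv\sum_\mu c_\mu-m\pmod 4$. All $N_j$ then lie in one of the lattices $(4\mathbb Z-m)/n$ and $(4\mathbb Z+2-m)/n$, each with probability $1/2$.

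Call these lattices *admissible*. They are invariant under the shift by $4/n$, and $-\Lambda$ is admissible whenever $\Lambda$ is. Let $\pi_\Lambda$ be the probability measure on $\Lambda$ proportional to $e^{-t^2/2r}$. The next two lemmas are proved in Appendix B.

**Lemma 3** *There is a sequence $\theta=\theta_n\to0$ such that, for any fixed set $J$ of at least $r^{2/5}n$ indices, w.h.p. the empirical distribution of $(N_j)_{j\in J}$ is within total variation distance $\theta$ of $\pi_\Lambda$. Here $\Lambda$ is the lattice that occurs.*

We may assume $\theta\ge1/\log n$. Put $\delta=\theta^{1/16}$.

**Lemma 4** *Let $n$ be large, and let $\nu,\nu'$ be probability measures on $\Lambda$ within distance $\theta$ of $\pi_\Lambda$, with $\int t^4d\nu\le4r^2$. Let $\Delta\in(4/n)\mathbb Z$ satisfy $|\Delta|\le\delta\sqrt r$. Suppose that $\phi(t)$ has mean $H$ under $\nu$, that $\phi(t+\Delta)$ has mean $H'$ under $\nu'$, and that both standard deviations are at most $\sigma_0$. Then $|H'-H|\le6\sigma_0$ and*
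$$H'-H=\frac\Delta r\int t\,(\phi-H)\,d\nu+O(\delta^2\sigma_0).$$

Suppose that a local rule recalls w.h.p., uniformly on a range of overlaps where $l$ is bounded below by a positive constant and $d\ge r^{2/5}$. For each such $l$ and each admissible $\Lambda$, fix one realization of $S$ with lattice $\Lambda$ that satisfies $\mathcal R$, (2), (3), (9), and Lemma 3 for $I_\pm$. Such a realization exists because $\Lambda$ has probability at least $1/2$. The rest of the argument is deterministic.

By (2), $\mathrm{sd}(y)=O(\sqrt r)\|y\|$, and $\alpha:=\bar y=(1+o(1))\|y\|$ is positive. Let $\nu_\pm$ be the empirical distribution of $N$ on $I_\pm$. Let $H_\pm$ and $\sigma_\pm$ be the mean and standard deviation of $y$ on $I_\pm$, and put
$$\gamma_\pm=\frac1{r\alpha}\int t\,\{h(\pm l+t)-H_\pm\}\,d\nu_\pm .$$
Eqs. (2), (3), (9) and the Cauchy–Schwarz inequality give
$$d(1-d)(H_+-H_-)^2+(1-d)\sigma_+^2+d\sigma_-^2\le r\alpha^2\{l^2/\rho^2+o(1)\},\tag{14}$$
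$$(1-d)\gamma_++d\gamma_-=-1+o(1),\qquad r\alpha^2\gamma_\pm^2\le(1+o(1))\sigma_\pm^2.\tag{15}$$
In particular, $\sigma_+$ and $|H_+-\alpha|$ are $O(\sqrt r\,\alpha)$, and $\gamma_+=O(1)$.

Let $\Delta$ be the largest multiple of $4/n$ not exceeding $\delta\sqrt r$. Apply Lemma 4 to $\phi(t)=h(l+t)$, with $\sigma_0=C\sqrt r\max\{\alpha(l),\alpha(l+\Delta)\}$. Its first conclusion shows that $\alpha(l+\Delta)\sim\alpha(l)$. Its second conclusion then gives
$$H_+(l+\Delta)-H_+(l)=\Delta\alpha\{\gamma_++o(1)\}.\tag{16}$$
If $d$ is bounded away from zero, the same reasoning applies to $I_-$ and gives
$$H_-(l+\Delta)-H_-(l)=-\Delta\alpha\{\gamma_-+o(1)\}.\tag{17}$$

### 5.4 The Bound for Local Rules

Suppose that a local rule has radius $\kappa D_{\rm loc}$ with $\kappa>1$. It then recalls on a fixed interval $[l_1,l_2]$ with $0<l_1<l_2<\sqrt\rho$. Fix $\Lambda$, and traverse this interval in steps $\Delta$.

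By (16) and (17), each step changes $\log(H_+/H_-)$ by $\Delta\{\gamma_++\gamma_-+o(1)\}$. By (14), this logarithm is $O(\sqrt r)$ at both ends. Hence $\gamma_++\gamma_-\ge-o(1)$ at some grid point $l$.

At that point write $\gamma_\pm=A\pm B$, so that $A\ge-o(1)$. By (15), $A+lB=-1+o(1)$, and so $B\le-1/l+o(1)$. Therefore
$$(1-d)\gamma_+^2+d\gamma_-^2=(A+lB)^2+(1-l^2)B^2\ge l^{-2}-o(1).$$
By (14) and (15), the left side is at most $l^2/\rho^2+o(1)$. Thus $l^2\ge\rho-o(1)$, which contradicts $l\le l_2$.

### 5.5 The Bound for Additive Rules

Suppose that an additive rule has radius $D=\kappa D_{\rm add}$. Consider $D/4\le d\le D$, so that $d$ has order $r^{1/3}$.

Eqs. (14) and (15) give $\sigma_-=O(r^{1/3}\alpha)$ and $d\gamma_-=O(\sqrt d)$. Hence $\gamma_+=-1+o(1)$ and $\sigma_+^2\ge(1-o(1))r\alpha^2$. Substituting this into (14), we get
$$|H_+-H_-|\le(1+o(1))\,\alpha\sqrt{D_{\rm add}^3/d}=O(r^{1/3}\alpha).\tag{18}$$

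Fix $\Lambda$, and mark the corresponding quantities for $-\Lambda$ with a star. Additivity means that $h(t)+h(-t)=2$. So $h(l+t)$ has mean $2-H_-$ and standard deviation $\sigma_-$ under the reflection of $\nu_-$. This reflection and $\nu_+^*$ are both within $\theta$ of $\pi_{-\Lambda}$. Lemma 4 with zero shift gives
$$H_+^*+H_-=2+o(r^{1/3})(\alpha+\alpha^*),$$
and the same estimate holds for $H_++H_-^*$. Since $H_\pm\sim\alpha$ and $H_\pm^*\sim\alpha^*$, it follows that $\alpha+\alpha^*=2+o(1)$.

Put $\Gamma=H_++H_+^*-2$. The two estimates give
$$2\Gamma=(H_+-H_-)+(H_+^*-H_-^*)+o(r^{1/3}).$$
By (18), $|\Gamma|\le(1+o(1))\sqrt{D_{\rm add}^3/d}$.

On the other hand, (16) shows that each step $\Delta$ changes $\Gamma$ by $-(2+o(1))\Delta$. Between $d=D$ and $d=D/4$, the overlap increases by $3D/2$, and $\Delta=o(D)$. Comparing the two ends, we obtain
$$3D\le(1+o(1))\Big(\sqrt{D_{\rm add}^3/D}+2\sqrt{D_{\rm add}^3/D}\Big).$$
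Hence $\kappa\le1$. The Main Theorem is proved.

### 5.6 Repeated Updates

We prove the Corollary by an error-halving argument in the spirit of [6]. By Section 5.1 with $l=1$, w.h.p. all second-stage fields at $x=\xi_1$ have the correct sign and magnitude at least $(1-\rho)/2$.

Let $x$ be any state with $k$ errors. Since $h$ is bounded and Lipschitz, (7) gives $|y(x)-y(\xi_1)|\le C\sqrt k$. Let $J$ be the set of errors after the update, and let $W_J$ consist of the rows of $W$ indexed by $J$. Then
$$|J|\le C\|W_J\|_{\rm op}^2\,k.\tag{19}$$
In particular, $|J|\le C_1k$ for a constant $C_1$.

Apply the norm bound of Section 4.1 to the row submatrices of the pattern matrix, and take a union bound. For fixed $t\in(0,1)$ this gives, w.h.p.,
$$\|W_J\|_{\rm op}^2\le C\{r+t\log(e/t)\}\quad\text{for all }|J|\le tn.$$
Take $t=C_1d_0$ with $d_0$ small. Then (19) gives $|J|\le k/2$ whenever $k\le d_0n$, which proves (i).

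For (ii), return to the normal form. Since $h$ is even, $y_i=h(l+\eta_iN_i)$. Eqs. (7) and (9) give
$$\|y-h(l)\mathbf 1\|\le C\sqrt r,\qquad \|Wy-lh(l)\eta\|\le C\sqrt r .$$
As $h$ is bounded away from zero on $[0,1]$, the fraction of errors after one update is at most $Cr/l^2$. This is at most $d_0$ when $C_0$ is large, and (i) applies.

## 6 Summary and Discussion

The three classes have the same capacity and different basins. A successful rule must cancel the first-stage noise at every overlap it is meant to correct. An additive rule can do so only over a range of order $r^{1/3}$. Division by the field, or a shared gain, does so over a range of constant length.

The one-step radii concern random errors, and the formulas of [11] need the same restriction. To see this, take their rule $f(u)=-u/2$ at $m=\lfloor\rho m_c\rfloor$, with $\xi_1=\mathbf 1$. The second-stage field is $Bx$, where $B=W-W^2/2$. W.h.p. we have $\|W\|_{\rm op}\le3/2$ [10, Theorem 4.6.1], $(W^2)_{11}\ge r/2$ and $\max_j|W_{1j}|\le n^{-1/2}\log n$. Hence
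$$\sum_jB_{1j}W_{1j}\ge\tfrac14(W^2)_{11}\ge\frac r8,\qquad\text{so}\qquad\sum_j|B_{1j}|\ge n^{1/2-o(1)} .$$
But $\sum_jB_{1j}=O(1)$ by (1). Reversing at most $n^{1/2+o(1)}$ components, those with the largest positive $B_{1j}$, therefore makes neuron 1 wrong after one update.

The following questions are not settled here:

- the sharp radii when all $m$ patterns must be recalled simultaneously;
- the best worst-case radius $d_0$ under iteration;
- the size of finite-$n$ corrections, which may be large because $r$ decreases slowly.

# Appendix

## A Estimates of the Noise

**Proof of Lemma 1.** Write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^p}\le n^{o(1)}a$ for every fixed $p$. Such bounds can be added and multiplied, and they survive maxima over polynomially many indices. By Khintchine's inequality, $c_\mu\prec n^{1/2}$. Likewise $s^\mu\cdot w\prec n^{1/2}a$ if $w$ is independent of $s^\mu$ and $\|w\|\prec a$.

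For a set $A$ of one or two columns, put
$$N^A=N-\sum_{\mu\in A}c_\mu s^\mu/n,\qquad q_j^A=\phi_j(N_j^A).$$
These vectors are independent of the columns in $A$, and $N_j-N_j^A\prec n^{-1/2}$.

(a) Taylor expansion gives
$$\bar q-\overline{q^{\{\mu\}}}=\frac{c_\mu}{n^2}\sum_js_j^\mu\phi_j'(N_j^{\{\mu\}})+O_\prec(n^{-1})\prec n^{-1}.$$
So when the columns are revealed in turn, the martingale differences of $\bar q$ are $O_\prec(n^{-1})$. Burkholder's inequality gives $\bar q-E\bar q\prec n^{-1/2}$. The Berry–Esseen bound in Wasserstein distance, applied to $nN_j+1$, gives $E\bar q=[\phi]+O(n^{-1+o(1)})$. Thus $\bar q-[\phi]\prec n^{-1/2}$. Only two derivatives were used, so this conclusion also applies to $\phi'$.

(b) We claim that, for $\mu\in A$,
$$v_\mu(q)=\zeta_\mu+O_\prec(n^{-1}),\qquad \zeta_\mu=\frac1n\,s^\mu\cdot(q^A+\gamma\mathbf 1).\tag{A.1}$$
For $A=\{\mu\}$, Taylor expansion gives
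$$v_\mu(q)=\frac{s^\mu\cdot q^A}n+\frac{c_\mu}{n^2}\sum_j\phi_j'(N_j^A)+O_\prec(n^{-1}),$$
and we apply (a) to $\phi'$. Removing a second column changes $q^A$ by a vector that is independent of $s^\mu$ and has norm $\|\cdot\|\prec n^{-1/2}$. This changes $\zeta_\mu$ by $O_\prec(n^{-1})$, which proves (A.1).

Take $A=\{\mu,\nu\}$, and put $a=[(\phi+\gamma)^2]/n$. Given the other columns, $\zeta_\mu$ and $\zeta_\nu$ are independent. By (a), their conditional second moments are $a+O_\prec(n^{-3/2})$. Also $v_\mu^2-\zeta_\mu^2\prec n^{-3/2}$. Hence
$$|E(v_\mu^2-a)(v_\nu^2-a)|\le n^{-5/2+o(1)}\qquad(\mu\ne\nu).$$
The diagonal terms are at most $n^{-2+o(1)}$. Thus $E(|v(q)|^2-Ma)^2\le n^{-1/2+o(1)}$, and Chebyshev's inequality proves (b).

(c) Put $e=v(q)-([\phi]+\gamma)v(\mathbf 1)$. By (A.1) and (a),
$$e_\mu=\frac1n\,s^\mu\cdot\big(q^A-\overline{q^A}\,\mathbf 1\big)+O_\prec(n^{-1})\prec n^{-1/2}.$$
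Given $c$ and the columns outside $A=\{\mu,\nu\}$, the main terms for $\mu$ and $\nu$ are independent and centered.

The matrix $\Pi$ depends only on $c$. Its entries are nonnegative, its row sums are $1$, and $\mathrm{tr}\,\Pi\prec n^{1/2}$. The diagonal part of $E\sum_{\mu,\nu}\Pi_{\mu\nu}e_\mu e_\nu$ is therefore at most $n^{-1/2+o(1)}$, and the off-diagonal part is at most $Mn^{-3/2+o(1)}$. Since $\Pi v(\mathbf 1)=v(\mathbf 1)$, Markov's inequality proves (c).

**Proof of Lemma 2.** By Hoeffding's inequality, the following holds with overwhelming probability. In every set of at most $2b$ columns, every sign word occurs among the rows within $\sqrt n\log n$ of its expected number of times. We use three consequences, all of them $\mathcal G$-measurable:

- $\max_\mu|c_\mu|\le2\sqrt n\log n$;
- each word occurs $n2^{-b}+O(\sqrt n\log n)$ times in each block;
- cells $T,T'$ of different blocks satisfy $|T\cap T'|=|T||T'|/n+O(\sqrt n\log n)$.

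The first gives the estimate of $Kb$. Given $c$ and the choice of blocks, the entries of row $j$ are independent with means $c_\mu/n$. So the $\tau_j^k$ are independent in $k$, with means $b-1+O(n^{-1}\log^2n)$. Hoeffding's inequality completes (a).

Under the uniform distribution on words with a given sum, $z$ is centered and isotropic on the zero-sum subspace. The second consequence therefore gives (b). It also shows that the average $\bar z_T$ over a cell is $O(n^{-1/2}\log n)$.

For (c), let $\bar p_T$ be the average of $p$ over $T$. Put $\beta_k=\sum_T|T|\bar p_T^2/n\le1$, where the sum is over the cells of block $k$.

Consider the vectors $\mathbf 1_T-(|T|/n)\mathbf 1$, for all cells of all blocks. By the third consequence, the absolute row sums of their Gram matrix are $O(n^{3/2}\log n)$. The product of such a vector with $p$ is $|T|\bar p_T$. Since $|T|\ge n/C$ and $|p|^2\le n$, we get
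$$\sum_k\beta_k\le C\sqrt n\log n.\tag{A.2}$$

Next, $E_{\mathcal G}V_k=\sum_T|T|\bar p_T\bar z_T$ has squared norm at most $Cn\beta_k\log^2n$. Write $\tau_T$ for the common value of $\tau_j^k$ on $T$. The variance formula for a random permutation gives
$$E_{\mathcal G}|V_k-E_{\mathcal G}V_k|^2=\sum_T\frac{|T|}{|T|-1}(\tau_T-|\bar z_T|^2)\sum_{j\in T}(p_j-\bar p_T)^2=\sum_j\tau_j^kp_j^2+O(n\beta_k+\log^2n).$$
With (A.2), this proves the second estimate in (c).

Finally, the contribution of $T$ to one coordinate of $V_k-E_{\mathcal G}V_k$ is twice the sum of a sample drawn without replacement from $(p_j-\bar p_T)_{j\in T}$. The expectation of a convex function of such a sum is at most its value for sampling with replacement [3, Theorem 4]. The fourth moment of this contribution is therefore at most $C|p|^4\le Cn^2$. Together with the bound on the mean, this proves the first estimate.

## B Noise on the Lattice

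**Proof of Lemma 3.** Fix $R>0$, and let $t$ be a point of an admissible lattice with $|t|\le R\sqrt r$. The local de Moivre–Laplace theorem gives, uniformly in $t$,
$$\Pr(N_1=t)\sim p(t):=\sqrt{\frac2{\pi rn^2}}\;e^{-t^2/2r}.$$

Suppose that rows 1 and 2 agree in $k$ columns. Then $k=M/2+O(\sqrt n\log n)$ with overwhelming probability. Given these two rows,
$$nN_1+1=2k-M+A+B,\qquad nN_2+1=2k-M+A-B,$$
where $A$ and $B$ are independent sums of $k(n-2)$ and $(M-k)(n-2)$ independent signs.

The event $N_1=N_2=t$ means that $B=0$ and $A=nt+1-2k+M$. When parity permits, its conditional probability is asymptotic to $2p(t)^2$. For even $n$, parity always permits it. For odd $n$, it does so exactly when $M-k$ is even, which has probability $1/2$. In both cases,
$$\Pr(N_1=t\mid\Lambda)\sim\pi_\Lambda(t),\qquad\Pr(N_1=N_2=t\mid\Lambda)\sim\pi_\Lambda(t)^2 .$$

Since $|J|\pi_\Lambda(t)\to\infty$, the empirical mass $\nu(t)$ satisfies $E[\,|\nu(t)-\pi_\Lambda(t)|\mid\Lambda]=o(\pi_\Lambda(t))$. Summing over $|t|\le R\sqrt r$ and then letting $R\to\infty$ proves the lemma.

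**Proof of Lemma 4.** It suffices to treat $\sigma_0>0$. Normalize $H=0$ and $\sigma_0=1$, and put $z=t/\sqrt r$ and $a=\Delta/\sqrt r$. With respect to $\pi_\Lambda$, the shift of $\pi_\Lambda$ by $\Delta$ has density
$$e^{az-a^2/2}=1+az+O(\delta^2)\quad\text{in }L^2(\pi_\Lambda).\tag{B.1}$$
Hence $\nu$ and the shift of $\nu'$ are within total variation distance $O(\delta)$. By Chebyshev's inequality, the sets $\{|\phi|\le3\}$ and $\{|\phi-H'|\le3\}$ have mass at least $8/9$ under these two measures, respectively. They must intersect, so $|H'|\le6$.

Let $\hat\phi$ be $\phi$ clipped to $[-R,R]$, where $R=\theta^{-1/4}$. Clipping changes both means by $O(1/R)$. By Hölder's inequality, it changes $\int z\phi\,d\nu$ by $O(R^{-1/2})=O(\delta^2)$.

After clipping, replacing $\nu$ or $\nu'$ by $\pi_\Lambda$ changes these three integrals by $O(R\theta^{3/4})$, by the fourth-moment bounds. Moreover, $\int\hat\phi^2d\pi_\Lambda\le1+2R^2\theta\le3$. Eq. (B.1) therefore gives
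$$\int\hat\phi(t+\Delta)\,d\pi_\Lambda-\int\hat\phi\,d\pi_\Lambda=a\int z\hat\phi\,d\pi_\Lambda+O(\delta^2).$$
Undoing the replacement and the clipping proves the lemma.
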